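\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Volume Form of Carlier's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burachik and Mart\'{\i}nez-Legaz showed in \cite{BML} that the identity map in Carlier's inequality can be replaced by a strongly monotone operator with a finite-valued Fitzpatrick function. We ask what remains when it is replaced by an arbitrary maximally monotone operator. In $\R^n$ a sharp volume estimate remains: for any two maximally monotone operators $T$ and $B$, the set where $F_T(x,v)+F_B(x,-v)\le\varepsilon$ has at most the volume of a Euclidean ball of radius $\sqrt{2\varepsilon}$. We prove the corresponding sharp estimate for Fitzpatrick functions of every order and for every symmetric norm of the two gaps. Integration gives a family of inequalities whose limiting case contains Ball's functional Blaschke--Santal\'o inequality, and we determine all of their extremal operators.
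\end{abstract}

\section{Introduction}

Let $X$ be a reflexive real Banach space and $T:X\rightrightarrows X^*$ a maximally monotone operator with graph $G(T)$. Its \emph{Fitzpatrick function} \cite{F88} is $F_T(x,v)=\langle x,v\rangle+g_T(x,v)$, where
\begin{equation*}
g_T(x,v):=\sup_{(y,w)\in G(T)}\langle x-y,w-v\rangle .
\end{equation*}
The \emph{gap} $g_T$ is nonnegative and vanishes exactly on $G(T)$. When $X$ is a Hilbert space, Carlier \cite{Car} obtained the lower bound
\begin{equation}
g_T(x,v)\ge\frac1\lambda\Vert x-(I+\lambda T)^{-1}(x+\lambda v)\Vert^2,\qquad\lambda>0. \label{carlier}
\end{equation}
Burachik and Mart\'{\i}nez-Legaz \cite{BML} put a second maximally monotone operator $B$ in the place of $I$. If $B$ is strongly monotone with constant $c$ and $F_B$ is finite-valued, they prove in every reflexive space that
\begin{equation}
g_T(x,v)\ge\frac c\lambda\Vert x-(B+\lambda T)^{-1}(x^*+\lambda v)\Vert^2,\qquad x^*\in Bx. \label{bml}
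\end{equation}
In Hilbert spaces they also deduce the strong Fitzpatrick inequality of Voisei and Z\u{a}linescu \cite{VZ09} with a better constant:
\begin{equation}
g_T(x,v)\ge\tfrac12\operatorname{dist}\big((x,v),G(T)\big)^2. \label{sfi}
\end{equation}

Our question is whether some form of Carlier's inequality holds, with a universal constant, when nothing beyond maximal monotonicity is assumed of $B$. The two operators are then on an equal footing, and the natural object is the nonnegative convex function
\begin{equation*}
\Gamma(x,v):=F_T(x,v)+F_B(x,-v)=g_T(x,v)+g_B(x,-v).
\end{equation*}
Its zeros are the primal--dual solutions of $0\in Tx+Bx$. It need not have a zero, and it need not grow quadratically around one: for $Tx=Bx=x^3$ on $\R$ one finds $\Gamma(x,0)=\frac{27}{128}x^4$.

There is, however, a consequence of (\ref{carlier}) which mentions neither a norm nor a resolvent. Let $X=\R^n$ and $B=I$. Then (\ref{carlier}) gives
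\begin{equation*}
\Gamma(x,v)\ge\Vert x-(I+T)^{-1}(x+v)\Vert^2+\tfrac14\Vert x+v\Vert^2 .
\end{equation*}
The map $(x,v)\mapsto(x-(I+T)^{-1}(x+v),x+v)$ preserves Lebesgue measure, so
\begin{equation}
\vol\{(x,v):F_T(x,v)+F_B(x,-v)\le\varepsilon\}\le\frac{(2\pi\varepsilon)^n}{n!}. \label{intro}
\end{equation}
We show that \emph{(\ref{intro}) holds unchanged for every pair of maximally monotone operators on $\R^n$}. Equivalently, the symmetric increasing rearrangement of $\Gamma$ is at least $\frac12(\Vert x\Vert^2+\Vert v\Vert^2)$, with the same constant as in (\ref{sfi}).

The proof applies equally to the \emph{Fitzpatrick functions of order $k$} of \cite{BBBRW}. For $2\le k<\infty$, set
\begin{equation}
g_{T,k}(x,v):=\sup\sum_{i=1}^{k-1}\langle x_{i+1}-x_i,v_i-v\rangle , \label{defk}
\end{equation}
where $x_k:=x$ and the supremum is over $(x_1,v_1),\dots,(x_{k-1},v_{k-1})\in G(T)$. These functions are nondecreasing in $k$, and $g_{T,2}=g_T$. Set $g_{T,\infty}:=\sup_kg_{T,k}$ and $F_{T,k}(x,v):=\langle x,v\rangle+g_{T,k}(x,v)$. Each $F_{T,k}$ is a supremum of continuous affine functions. We write
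\begin{equation*}
\theta_k:=1-\frac1k,\qquad\theta_\infty:=1 .
\end{equation*}
By \cite{BBBRW}, for the identity of a Hilbert space and for a proper lower semicontinuous convex function $f$,
\begin{equation}
g_{I,k}(x,v)=\frac{\theta_k}2\Vert x-v\Vert^2,\qquad F_{\partial f,\infty}(x,v)=f(x)+f^*(v). \label{examples}
\end{equation}
Our main result, Theorem \ref{main}, states that the sublevel sets of any symmetric norm of $\big(g_{T,k}(x,v),g_{B,k}(x,-v)\big)$ have the largest volume when $T=B=I$. One consequence is
\begin{equation}
\int_{\R^n\times\R^n}e^{-F_{T,k}(x,v)-F_{B,k}(x,-v)}\,dx\,dv\le\Big(\frac\pi{\theta_k}\Big)^n,\qquad2\le k\le\infty. \label{santalo}
\end{equation}

The closest earlier result is the functional Blaschke--Santal\'o inequality. Ball's version \cite{Ball} for an even convex function $f$ is the case $k=\infty$, $T=B=\partial f$ of (\ref{santalo}). The full case $k=\infty$ of (\ref{santalo}) should be seen as a variant of the non-even versions in \cite{AKM,FM}; see \cite{KLR} for recent extensions to other costs. Surfaces that are spacelike or timelike for the form $\langle x,v\rangle$ were used by Kuperberg \cite{Kup} and Berndtsson \cite{Ber} to bound volume products from below, and spacelike graphs enter the many-body Santal\'o inequality of \cite{CLXX}. Pointwise lower bounds for $g_{T,k}$ appear in \cite{BSW}. To our knowledge, the comparison of sublevel sets for arbitrary $T$ and $B$ is new, as is (\ref{santalo}) for finite $k$. Our method adapts the Meyer--Pajor proof \cite{MP} of the Blaschke--Santal\'o inequality, using the fiber symmetrization that goes back to McMullen (see \cite{BGG}).

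Section \ref{one} extends (\ref{bml}) to two points and to all orders. Section \ref{two} turns this two-point inequality into the volume estimate. Section \ref{eq} treats (\ref{santalo}) and its cases of equality.

\section{The case of one operator on a reflexive Banach space\label{one}}

For $z=(x,v)$ and $z'=(x',v')$ in $X\times X^*$, write
\begin{equation*}
q(z):=\langle x,v\rangle,\qquad[z,z']:=\langle x,v'\rangle+\langle x',v\rangle ,
\end{equation*}
so that $q(z\pm z')=q(z)+q(z')\pm[z,z']$.

Let $T$ and $B$ be maximally monotone, with $F_B$ finite-valued and $0\in B0$. As in \cite{BML}, we use the fact that the sum of such a $B$ with any maximally monotone operator is surjective \cite[Corollary 2.7]{M08}. Applied to $T(y+\cdot)$, this shows that for each $(y,u)\in X\times X^*$ there is $(e,e^*)\in G(B)$ with $(y+e,u-e^*)\in G(T)$.

Fix $z$, $z'$ and a finite $k\ge2$, and consider the equally spaced points
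\begin{equation*}
m_i:=\Big(1-\frac ik\Big)(x',v)+\frac ik(x,v'),\qquad0\le i\le k.
\end{equation*}
For $1\le i\le k-1$ choose $(e_i,e_i^*)\in G(B)$ with $m_i+(e_i,-e_i^*)\in G(T)$, and let $(e_0,e_0^*)=(e_k,e_k^*)=(0,0)$. Put $p_i=(x_i,v_i):=m_i+(e_i,-e_i^*)$ for $0\le i\le k$. We use the chain $p_1,\dots,p_{k-1}$ in (\ref{defk}) at $z$, and the reversed chain at $z'$. Since $v_0=v$ and $v_k=v'$, this gives
\begin{equation*}
g_{T,k}(z)\ge\sum_{i=0}^{k-1}\langle x_{i+1}-x_i,v_i-v\rangle,\qquad
g_{T,k}(z')\ge\sum_{i=0}^{k-1}\langle x_i-x_{i+1},v_{i+1}-v'\rangle .
\end{equation*}
Adding, and using $x_k-x_0=x-x'$, we get
\begin{equation*}
g_{T,k}(z)+g_{T,k}(z')\ge-q(z-z')-\sum_{i=0}^{k-1}q(p_{i+1}-p_i).
\end{equation*}
Now $p_{i+1}-p_i=\frac1k(m_k-m_0)+(e_{i+1}-e_i,e_i^*-e_{i+1}^*)$ and $q(m_k-m_0)=-q(z-z')$. When we expand $q$ and sum over $i$, the mixed terms telescope to zero. Hence
\begin{equation}
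g_{T,k}(z)+g_{T,k}(z')+\theta_kq(z-z')\ge\sum_{i=0}^{k-1}\langle e_{i+1}-e_i,e_{i+1}^*-e_i^*\rangle . \label{remainder}
\end{equation}
The right-hand side is nonnegative because $B$ is monotone. A suitable $B$ always exists, namely the normalized duality mapping. Letting $k\to\infty$ to cover the infinite order, we arrive at the following statement.

\begin{theorem}
\label{twopoint}Let $X$ be reflexive, $T:X\rightrightarrows X^*$ maximally monotone and $2\le k\le\infty$. Then, for all $(x,v),(x',v')\in X\times X^*$,
\begin{equation*}
g_{T,k}(x,v)+g_{T,k}(x',v')\ge-\theta_k\langle x-x',v-v'\rangle .
\end{equation*}
\end{theorem}

Inequality (\ref{remainder}) contains (\ref{bml}): take $k=2$ and $z'=z$, and apply it to the operator $e\mapsto\lambda^{-1}(B(x+e)-x^*)$. The cases $k=2$ and $k=\infty$ of Theorem \ref{twopoint} are familiar additivity properties of enlargements (see, e.g., \cite{BMRT}). By (\ref{examples}), equality holds for $T=I$ and $(x',v')=(v,x)$, so $\theta_k$ is optimal.

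\section{The case of two operators on $\R^n$\label{two}}

From now on $X=X^*=\R^n$ with the Euclidean norm, and $\omega_n$ is the volume of the unit ball. Let $\Phi$ be a \emph{symmetric norm} on $\R^2$, that is, a norm with $\Phi(a,b)=\Phi(b,a)=\Phi(|a|,|b|)$. We give $\Phi$ the value $+\infty$ when one of its arguments is $+\infty$. Fix $r>0$ and set
\begin{equation*}
\Delta:=\{(a,b)\in\R_+^2:\Phi(a,b)\le r\}.
\end{equation*}
This set is compact and convex. Together with $(a,b)$, it contains $(b,a)$ and $[0,a]\times[0,b]$.

We also use the orthonormal coordinates $s=(x+v)/\sqrt2$ and $t=(x-v)/\sqrt2$ on $\R^{2n}$, and write $(s;t)$ for the point having these coordinates. Thus $q(s;t)=\frac12(\Vert s\Vert^2-\Vert t\Vert^2)$. Our comparison set is
\begin{equation*}
M:=\{(s;t):(\Vert t\Vert^2,\Vert s\Vert^2)\in\Delta\}.
\end{equation*}

Call a set $K\subset\R^{2n}\times\R_+^2$ \emph{admissible} if
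\begin{equation}
-(a+a')\le q(z-z')\le b+b'\qquad\text{for all }(z,a,b),(z',a',b')\in K. \label{adm}
\end{equation}
We call $(a,b)$ a \emph{label} of $z$ when $(z,a,b)\in K$, and we denote by $D(K)$ the projection of $K$ to $\R^{2n}$. Admissible sets have two elementary properties.

First, suppose that $z,-z,z',-z'\in D(K)$. Choose a label for each of these four points and let $(\bar a,\bar b)$ be the mean of the four labels. Apply the left inequality in (\ref{adm}) to the pairs $(z,z')$ and $(-z,-z')$, and the right one to $(z,-z')$ and $(-z,z')$. This yields
\begin{equation}
\bar a\ge-\tfrac12q(z-z'),\qquad\bar b\ge\tfrac12q(z+z'),\qquad\text{and so}\qquad\bar a+\bar b\ge[z,z']. \label{four}
\end{equation}

Second, admissible sets can be symmetrized. For an orthogonal $n\times n$ matrix $U$, define
\begin{equation*}
\sigma_U(s;t):=(U^\top t;Us).
\end{equation*}
This is an orthogonal involution of $\R^{2n}$. In particular, $\sigma_I(x,v)=(x,-v)$ and $\sigma_{-I}(x,v)=(-x,v)$. The form $q$ vanishes on both eigenspaces $E_\pm=\{(s;\pm Us):s\in\R^n\}$, so $q(y+w)=[y,w]$ for $y\in E_+$ and $w\in E_-$. Let $S_UK$ be the set of all triples
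\begin{equation*}
\Big(y+\frac{w_1-w_2}2,\ \frac{a_1+b_2}2,\ \frac{b_1+a_2}2\Big),
\end{equation*}
where $y\in E_+$, $w_j\in E_-$ and $(y+w_j,a_j,b_j)\in K$ for $j=1,2$. Given two such triples, the value of $q$ on the difference of their first entries is
\begin{equation*}
\tfrac12[y-y',w_1-w_1']-\tfrac12[y-y',w_2-w_2'] .
\end{equation*}
By (\ref{adm}), this number lies between $-\frac12(a_1+a_1'+b_2+b_2')$ and $\frac12(b_1+b_1'+a_2+a_2')$. Therefore \emph{$S_UK$ is admissible whenever $K$ is}.

We need two classical facts.

\begin{enumerate}
\item[(a)] (Brunn--Minkowski; see \cite[Section 4]{Gar}.) If $C\subset\R^n$ is compact, then $\vol\frac12(C-C)\ge\vol C$. If $\vol C>0$ and equality holds, then $C$ is a convex body with a center of symmetry.

\item[(b)] (Pr\'ekopa--Leindler for the geometric mean; see \cite[Proposition 1]{FM}.) Let $C_1,C_2,C_3\subset\R^2$ be measurable and symmetric in both axes. Suppose that $(\sqrt{\xi_1\xi_2},\sqrt{\eta_1\eta_2})\in C_3$ whenever $(\xi_j,\eta_j)\in C_j\cap\R_+^2$ for $j=1,2$. Then $\vol C_1\vol C_2\le(\vol C_3)^2$.
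\end{enumerate}

The next result is a weighted isodiametric inequality for the duality product. The set $D(K)$ is not assumed to be convex or symmetric.

\begin{proposition}
\label{iso}If $K\subset\R^{2n}\times\Delta$ is compact and admissible, then $\vol D(K)\le\vol M$.
\end{proposition}

\begin{proof}
Fix $R>0$, and let $\mathcal K$ be the family of nonempty compact admissible subsets of $\{\Vert z\Vert\le R\}\times\Delta$. Condition (\ref{adm}) passes to Hausdorff limits, so $\mathcal K$ is compact in the Hausdorff metric. The functionals
\begin{equation*}
K\mapsto\vol D(K),\qquad K\mapsto\int_{D(K)}(R^2-\Vert z\Vert^2)\,dz
\end{equation*}
are upper semicontinuous on $\mathcal K$. Hence we may choose $K\in\mathcal K$ maximizing the first and, among all such maximizers, maximizing the second. Put $D:=D(K)$. Since $R$ is arbitrary, it suffices to prove that $\vol D\le\vol M$.

\emph{Step 1: invariance.} Fix $U$. For $y\in E_+$, let $D_y:=\{w\in E_-:y+w\in D\}$. Since the ball and $\Delta$ are convex and symmetric, $S_UK\in\mathcal K$. The corresponding sections of $D(S_UK)$ are $C_y:=\frac12(D_y-D_y)$. By (a), Fubini's theorem and the maximality of $\vol D$, we have $\vol C_y=\vol D_y$ for almost every $y$. In particular, $S_UK$ also maximizes the first functional.

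For almost every $y$ with $\vol D_y>0$, the equality case of (a) gives $D_y=\tau_y+C_y$ for some $\tau_y\in E_-$. As $C_y=-C_y$, it follows that
\begin{equation*}
\int_{D_y}\Vert y+w\Vert^2dw=\int_{C_y}\Vert y+w\Vert^2dw+\Vert\tau_y\Vert^2\vol C_y .
\end{equation*}
The second extremal property of $K$ now forces $\tau_y=0$ for almost every such $y$. Thus $\sigma_UD$ and $D$ differ by a null set.

Let $D_0$ be the support of the restriction of Lebesgue measure to $D$. It is a compact subset of $D$ with the same volume, and $\sigma_UD_0=D_0$ for every $U$. Since $\sigma_I\sigma_{-I}z=-z$, we also have $D_0=-D_0$. So (\ref{four}) applies to any $z,z'\in D_0$, with $(\bar a,\bar b)\in\Delta$.

\emph{Step 2: the case $n\ge2$.} Let $z=(s;t)\in D_0$. We claim that $z':=(s;-t)\in D_0$, and may assume $t\ne0$. Choose $U$ with $Us\perp t$, and let $W$ be the reflection of $\R^n$ in the hyperplane $t^\perp$. Then
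\begin{equation*}
\sigma_{WU}\,\sigma_U(s;t)=(U^\top WUs;Wt)=(s;-t),
\end{equation*}
which proves the claim. By (\ref{four}), $\bar a\ge\Vert t\Vert^2$ and $\bar b\ge\Vert s\Vert^2$. Hence $z\in M$, and so $D_0\subset M$.

\emph{Step 3: the case $n=1$.} Both $D_0$ and $M$ are symmetric in the $x$-axis and the $v$-axis. Let $z=(x,v)$ and $z'=(x',v')$ lie in $D_0\cap\R_+^2$, and put
\begin{equation*}
\xi:=\sqrt{xv'},\quad\eta:=\sqrt{vx'},\quad\alpha:=\tfrac12(\xi-\eta)^2,\quad\beta:=\tfrac12(\xi+\eta)^2 .
\end{equation*}
By (\ref{four}) and the Cauchy--Schwarz inequality,
\begin{equation*}
\bar a+\bar b\ge\xi^2+\eta^2=\alpha+\beta,\qquad\bar b\ge\tfrac12(x+x')(v'+v)\ge\beta .
\end{equation*}
If $\bar a\ge\alpha$, then $(\alpha,\beta)\in\Delta$. Otherwise $\bar a<\alpha\le\beta\le\bar b$. In that case $(\bar a+\bar b-\beta,\beta)$ lies on the segment joining $(\bar a,\bar b)$ to $(\bar b,\bar a)$, and its first coordinate is at least $\alpha$, so again $(\alpha,\beta)\in\Delta$. Thus $(\xi,\eta)\in M$. We conclude by applying (b) to $D_0$, $\{(v,x):(x,v)\in D_0\}$ and $M$.
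\end{proof}

\bigskip

Now let $T,B:\R^n\rightrightarrows\R^n$ be any maximally monotone operators, and define the nonnegative lower semicontinuous functions
\begin{equation}
g(x,v):=\theta_k^{-1}g_{T,k}(x,v),\qquad h(x,v):=\theta_k^{-1}g_{B,k}(x,-v). \label{gh}
\end{equation}
Theorem \ref{twopoint}, applied to $T$ and to $B$, says that
\begin{equation}
-g(z)-g(z')\le q(z-z')\le h(z)+h(z')\qquad\text{for all }z,z'\in\R^{2n}. \label{pair}
\end{equation}
Take $r:=\varepsilon/\theta_k$. For each $R>0$, the set
\begin{equation*}
\{(z,a,b):\Vert z\Vert\le R,\ (a,b)\in\Delta,\ a\ge g(z),\ b\ge h(z)\}
\end{equation*}
is compact and admissible, and its projection is $\{z:\Vert z\Vert\le R,\ \Phi(g(z),h(z))\le r\}$. Applying Proposition \ref{iso} and letting $R\to\infty$, we obtain our main result.

\begin{theorem}
\label{main}Let $T,B:\R^n\rightrightarrows\R^n$ be maximally monotone, $2\le k\le\infty$, and $\Phi$ a symmetric norm on $\R^2$. Then, for every $\varepsilon>0$,
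\begin{multline*}
\vol\big\{(x,v):\Phi\big(g_{T,k}(x,v),g_{B,k}(x,-v)\big)\le\varepsilon\big\}\\
\le\vol\Big\{(x,v):\frac{\theta_k}2\,\Phi\big(\Vert x-v\Vert^2,\Vert x+v\Vert^2\big)\le\varepsilon\Big\},
\end{multline*}
with equality for $T=B=I$. In particular,
\begin{align}
\vol\{(x,v):F_{T,k}(x,v)+F_{B,k}(x,-v)\le\varepsilon\}&\le\frac1{n!}\Big(\frac{\pi\varepsilon}{\theta_k}\Big)^n, \label{sum}\\
\vol\{(x,v):g_{T,k}(x,v)\le\varepsilon,\ g_{B,k}(x,-v)\le\varepsilon\}&\le\omega_n^2\Big(\frac\varepsilon{\theta_k}\Big)^n. \label{max}
\end{align}
\end{theorem}

For $k=2$, (\ref{sum}) is (\ref{intro}). In terms of the enlargement $T^\varepsilon x:=\{v:g_T(x,v)\le\varepsilon\}$ of \cite{BIS}, (\ref{max}) is a sharp bound on the set of approximate primal--dual solutions of $0\in Tx+Bx$:
\begin{equation*}
\vol\{(x,v):v\in T^\varepsilon x,\ -v\in B^\varepsilon x\}\le\omega_n^2(2\varepsilon)^n .
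\end{equation*}
For $k=\infty$, $T=\partial f_1$ and $B=\partial f_2$, the function in (\ref{sum}) is the Fenchel duality gap $f_1(x)+f_2(x)+f_1^*(v)+f_2^*(-v)$. So the primal--dual pairs with gap at most $\varepsilon$ fill a volume of at most $(\pi\varepsilon)^n/n!$.

\section{A Blaschke--Santal\'o inequality for Fitzpatrick functions\label{eq}}

Multiplying (\ref{sum}) by $e^{-\varepsilon}$ and integrating over $\varepsilon>0$ gives (\ref{santalo}). To find the cases of equality we use two more known results, both for nonnegative measurable functions on $\R^m$.

\begin{enumerate}
\item[(c)] (Pr\'ekopa--Leindler, with the equality case of Dubuc \cite{Dub}.) Suppose that $\phi_3(\frac{y+y'}2)^2\ge\phi_1(y)\phi_2(y')$ for all $y,y'$, and that $\int\phi_1=\int\phi_2$. Then $\int\phi_3\ge\int\phi_1$. If $\int\phi_3=\int\phi_1\in(0,\infty)$, then $\phi_1$ equals a translate of $\phi_3$ almost everywhere.

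\item[(d)] (Ball's inequality and its equality case \cite[Proposition 3]{FM}.) Suppose that $\phi_1$ is even and $\phi_1(y)\phi_2(y')\le e^{-2\langle y,y'\rangle}$ for all $y,y'$. Then $\int\phi_1\int\phi_2\le\pi^m$. If equality holds, then $\phi_1(y)=de^{-\Vert Ly\Vert^2}$ and $\phi_2(y)=d^{-1}e^{-\Vert L^{-1}y\Vert^2}$ almost everywhere, for some $d>0$ and some symmetric positive definite $L$.
\end{enumerate}

By an \emph{admissible pair} we mean two finite-valued functions $g,h$ on $\R^{2n}$ satisfying (\ref{pair}). For such a pair, $f:=g+q$ satisfies $f(z)+f(z')\ge[z,z']$ for all $z,z'$. Consequently, for $z'=(x',v')$,
\begin{equation}
g(z)+g(z')=-q(z-z')\quad\Longrightarrow\quad(v',x')\in\partial f(z). \label{touch}
\end{equation}

Consider a decomposition $\R^{2n}=P_+\oplus P_-$ which is orthogonal for $[\cdot,\cdot]$, with $q$ positive definite on $P_+$ and negative definite on $P_-$. These are exactly the decompositions $P_+=G(A)$, $P_-=G(-A^\top)$, where $A$ is a matrix with $A+A^\top$ positive definite. We call $(g,h)$ \emph{standard} if, for one such decomposition and some point $p$,
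\begin{equation*}
g(p+z_++z_-)=-2q(z_-),\qquad h(p+z_++z_-)=2q(z_+)\qquad(z_\pm\in P_\pm).
\end{equation*}
For $A=I$ and $p=0$ this is the pair $\big(\frac12\Vert x-v\Vert^2,\frac12\Vert x+v\Vert^2\big)$. The classes of admissible and of standard pairs are both invariant under affine changes of variables whose linear part preserves $q$. Examples are $(x,v)\mapsto(v,x)$, the maps $(x,v)\mapsto(Cx,C^{-1}v)$ with $C$ symmetric and invertible, and the shears $(x,v)\mapsto(x,v+Nx)$ with $N$ skew-symmetric.

The following proposition allows us to undo a symmetrization.

\begin{proposition}
\label{undo}Let $(g,h)$ be an admissible pair and $\tau:\R^n\to\R^n$ any map. Define
\begin{equation*}
\hat g(x,v):=\tfrac12\big(g(x,\tau(x)+v)+h(x,\tau(x)-v)\big),\qquad\hat h(x,v):=\hat g(x,-v).
\end{equation*}
Then $(\hat g,\hat h)$ is admissible. If it is standard, so is $(g,h)$.
\end{proposition}

\begin{proof}
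If $K$ is the graph of $(g,h)$, then the graph of $(\hat g,\hat h)$ is contained in $S_IK$. This proves admissibility.

Suppose that $(\hat g,\hat h)$ is standard, with data $A$ and $p$. The map $\sigma_I$ interchanges the zero sets $p+G(A)$ and $p+G(-A^\top)$, so $A=A^\top$ and $p=(x_0,0)$. The change of variables $(x,v)\mapsto(A^{1/2}(x-x_0),A^{-1/2}v)$ preserves the form of the hypothesis, with a new $\tau$. We may therefore assume that $\hat g(x,v)=\frac12\Vert x-v\Vert^2$. For all $x,y\in\R^n$, (\ref{pair}) gives
\begin{align*}
g(x,\tau(x)+y)+g(y,\tau(y)+x)&\ge\Vert x-y\Vert^2-\langle x-y,\tau(x)-\tau(y)\rangle,\\
h(x,\tau(x)-y)+h(y,\tau(y)-x)&\ge\Vert x-y\Vert^2+\langle x-y,\tau(x)-\tau(y)\rangle.
\end{align*}
The mean of the left-hand sides is $\hat g(x,y)+\hat g(y,x)=\Vert x-y\Vert^2$, so both inequalities are equalities. By (\ref{touch}), the function $f=g+q$ satisfies
\begin{equation}
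(\tau(y)+x,\,y)\in\partial f(x,\tau(x)+y)\qquad\text{for all }x,y. \label{subgr}
\end{equation}
Having a subgradient at every point, $f$ is convex, and hence continuous.

For fixed $x$, the function $y\mapsto f(x,\tau(x)+y)$ has the subgradient $y$ at each $y$. Therefore
\begin{equation*}
f(x,v)=\tfrac12\Vert v-\tau(x)\Vert^2+\psi(x)
\end{equation*}
for some function $\psi$. The identity $\langle v,\tau(x)\rangle=\frac12\Vert v\Vert^2+f(x,0)-f(x,v)$ shows that $\tau$ is continuous. Then (\ref{subgr}) provides a continuous selection of $\partial f$, so $f$ is of class $C^1$, and so are $\tau$ and $\psi$. The first component of (\ref{subgr}) now reads
\begin{equation}
\tau(y)+x=-D\tau(x)^\top y+\nabla\psi(x). \label{affine}
\end{equation}
Fixing $x$, we see that $\tau$ is affine and that its linear part $N$ satisfies $N=-N^\top$.

After the change of variables $(x,v)\mapsto(x,v-\tau(x))$ in $(g,h)$, we may thus assume that $\tau=0$. Then (\ref{affine}) gives $\nabla\psi(x)=x$, and the equality above at $x=y=0$ gives $g(0)=0$. Hence $g(x,v)=\frac12\Vert x-v\Vert^2$, and $h(x,-v)=2\hat g(x,v)-g(x,v)=\frac12\Vert x-v\Vert^2$.
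\end{proof}

\begin{theorem}
\label{equality}Let $T,B:\R^n\rightrightarrows\R^n$ be maximally monotone and $2\le k\le\infty$. Then
\begin{equation*}
\int_{\R^n\times\R^n}e^{-F_{T,k}(x,v)-F_{B,k}(x,-v)}\,dx\,dv\le\Big(\frac\pi{\theta_k}\Big)^n .
\end{equation*}
Equality holds if and only if
\begin{equation*}
Tx=Ax+u,\qquad Bx=A^\top x+u'\qquad(x\in\R^n),
\end{equation*}
where $u,u'\in\R^n$, the matrix $A+A^\top$ is positive definite and, when $k\ge3$, $A$ is symmetric.
\end{theorem}

\begin{proof}
Only the statement on equality remains to be proved. Assume that equality holds, let $g,h$ be as in (\ref{gh}), and put $H:=g+h$. This function is convex and nonnegative. Since (\ref{sum}) must be an equality for almost every $\varepsilon$, we have $\int e^{-H}=\pi^n$.

\emph{Step 1: two symmetrizations.} Define the nonnegative convex functions
\begin{align*}
H_1(x,v)&:=\inf_w\tfrac12\big(H(x,w+v)+H(x,w-v)\big),\\
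H_2(x,v)&:=\inf_y\tfrac12\big(H_1(y+x,v)+H_1(y-x,v)\big).
\end{align*}
Then $H_1$ is even in $v$, and $H_2$ is even in each of $x$ and $v$. The set $K:=\{(z,g(z),h(z)):H(z)<\infty\}$ is admissible, and $H_2(z)$ is the infimum of $a+b$ over the labels of $z$ in $S_{-I}S_IK$. Hence (\ref{four}) gives
\begin{equation*}
H_2(z)+H_2(z')\ge2[z,z']\qquad\text{for all }z,z'.
\end{equation*}
Apply (c) on each fiber, and (d) in $\R^{2n}$ to $\phi_1(x,v)=e^{-H_2(x,v)}$ and $\phi_2(x,v)=e^{-H_2(v,x)}$. We obtain
\begin{equation*}
\pi^n=\int e^{-H}\le\int e^{-H_1}\le\int e^{-H_2}\le\pi^n,
\end{equation*}
so equality holds throughout.

A convex function that is finite almost everywhere is finite everywhere and continuous. The two identities in (d) therefore hold at every point, and evaluating them at $0$ gives $d=1$. Since $H_2$ is even in $v$, the first identity says that $H_2(x,v)=\langle Cx,x\rangle+\langle C'v,v\rangle$ with $C,C'$ symmetric positive definite. The second says that $C'=C^{-1}$. After the change of variables $(x,v)\mapsto(C^{1/2}x,C^{-1/2}v)$, which affects neither the hypothesis nor the conclusion, we may assume that $H_2(z)=\Vert z\Vert^2$.

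\emph{Step 2: the fibers are translates.} By the equality case of (c), for almost every $v$ the function $H_1(\cdot,v)$ agrees almost everywhere with a translate of $H_2(\cdot,v)$. So $H_1$ is finite and continuous. It is also coercive, being convex with $e^{-H_1}$ integrable. The set of $v$ for which $H_1(\cdot,v)$ is a translate of $H_2(\cdot,v)$ thus has full measure, and it is closed by continuity and coercivity. Hence it is all of $\R^n$. The same argument then applies to $H$ and $H_1$. It shows that $H$, and with it $g$ and $h$, is finite-valued, and that there are maps $\tau_1,\tau_2$ with
\begin{equation*}
H(x,\tau_1(x)+v)=H_1(x,v),\qquad H_1(\tau_2(v)+x,v)=H_2(x,v)\qquad\text{for all }x,v.
\end{equation*}

\emph{Step 3: the pair $(g,h)$ is standard.} The construction of Proposition \ref{undo} with $\tau_1$ turns $(g,h)$ into an admissible pair with sum $H_1$. Applying it again with $\tau_2$, and with the roles of $x$ and $v$ interchanged, we get an admissible pair $(g_2,h_2)$ with sum $\Vert z\Vert^2$.

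Apply (\ref{four}) to the graph of $(g_2,h_2)$, with $z=(x,v)$ and $z'=(v,x)$. Here $\bar a+\bar b=\Vert z\Vert^2=[z,z']$, so the four inequalities used to derive (\ref{four}) are all equalities. In particular, $g_2(z)+g_2(z')=-q(z-z')$. Thus $g_2(0)=0$ and, by (\ref{touch}), $z\in\partial(g_2+q)(z)$ for every $z$. Hence $g_2+q=\frac12\Vert\cdot\Vert^2$, and $(g_2,h_2)$ is standard. Two applications of Proposition \ref{undo} show that $(g,h)$ is standard, say with data $A$ and $p$.

Since $0\le g_T\le g_{T,k}$, the zero set $p+G(A)$ of $g$ is contained in $G(T)$. It is the graph of a maximally monotone operator, so it equals $G(T)$. Thus $Tx=Ax+u$ for some $u$. In the same way, $Bx=A^\top x+u'$.

\emph{Step 4: affine operators.} Now let $T$ and $B$ be any operators of this form, with $A+A^\top$ positive definite. The graphs of $T$ and $-B$ meet. Translations and the maps $(x,v)\mapsto(Cx,C^{-1}v)$, $C=C^\top$, preserve both Lebesgue measure and the sums in (\ref{defk}). We may therefore assume that $u=u'=0$ and $A=I+N$ with $N$ skew-symmetric. The standard pair for these data has $g(x,v)=\frac12\Vert v-Ax\Vert^2$. Moreover $g_{A,k}(x,v)=g_{A,k}(0,v-Ax)$, and for finite $k$
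\begin{equation*}
g_{A,k}(0,v)=\sup\Big\{\langle x_1,v\rangle-\frac12\sum_{i=0}^{k-1}\Vert x_{i+1}-x_i\Vert^2+\sum_{i=1}^{k-2}\langle x_{i+1},Nx_i\rangle\Big\},
\end{equation*}
where $x_0=x_k=0$ and the supremum is over $x_1,\dots,x_{k-1}$.

If $k=2$ or $N=0$, the last sum is absent. The supremum is then attained at $x_i=(1-\frac ik)v$, $1\le i\le k-1$, and equals $\frac{\theta_k}2\Vert v\Vert^2$. For $N=0$ this value extends to $k=\infty$. The same computation applies to $A^\top$, so
\begin{equation*}
F_{T,k}(x,v)+F_{B,k}(x,-v)=\theta_k\big(\Vert x\Vert^2+\Vert v-Nx\Vert^2\big),
\end{equation*}
and equality holds in (\ref{santalo}).

If $3\le k<\infty$ and $Nv\ne0$, the same points $x_i$ still give the value $\frac{\theta_k}2\Vert v\Vert^2$. However, the gradient with respect to $x_1$ is now $(1-\frac2k)N^\top v\ne0$ there. Hence $g_{A,k}(0,v)>\frac{\theta_k}2\Vert v\Vert^2$, and Step 3 rules out equality.

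Finally, if $k=\infty$ and $N\ne0$, then $A$ is not a subdifferential, so it is not cyclically monotone. Going repeatedly around a cycle with positive sum in (\ref{defk}) gives $g_{A,\infty}\equiv+\infty$, and the integral vanishes.
\end{proof}

\begin{remark}
For $k=\infty$, Theorem \ref{equality} states that
\begin{equation*}
\int e^{-f_1(x)-f_2(x)}\,dx\int e^{-f_1^*(v)-f_2^*(-v)}\,dv\le\pi^n
\end{equation*}
for all proper lower semicontinuous convex $f_1,f_2$, with the convention $0\cdot\infty=0$. No symmetry or centering is required. Taking $f_1=f_2=\varphi/2$ with $\varphi$ even gives Ball's inequality $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^n$, which we used only to identify the extremal operators. Even for subdifferentials, the finite orders do not follow from the infinite one by pointwise comparison, because $g_{T,k}\ge\theta_kg_{T,\infty}$ can fail. For $Tx=x^3$ one has $g_{T,2}(1,0)=\frac{27}{256}$, whereas $\theta_2\,g_{T,\infty}(1,0)=\frac18$.
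\end{remark}

\begin{remark}
Our proof needs the symmetry of $\Phi$, because $S_U$ averages the two gaps. We do not know whether this assumption can be dropped. In particular, we do not know whether the set of $(x,v)$ with $v\in T^\varepsilon x$ and $-v\in B^\delta x$ always has volume at most $\omega_n^2(4\varepsilon\delta)^{n/2}$ when $\varepsilon\ne\delta$.
\end{remark}

\end{document}
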